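\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{On the Alphabet Size in the Doubly Sparse Compressed Sensing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A $t$-sparse real vector of length $n$ can be recovered from $r=2(t+l)$ linear measurements, $l$ of which are arbitrarily wrong, and not from fewer. We ask how many distinct numbers such an optimal measurement matrix must contain. For fixed $t$ and $l$ the answer is $(1+o(1))\sqrt{n/(2t-1)}$. For growing parameters with $r\le n$ we show that its order is $\sqrt{n/t}+\min(r,n/t)$ if $l=O(t)$, if $t$ is bounded, or if $C\log r\le 2t\le\sqrt n$. In particular, this determines the least alphabet of a real $k\times n$ MDS matrix up to an absolute constant factor, for all $2\le k\le n$. We also construct a $q\times(q^2-q+1)$ matrix with $q$ distinct entries and no vanishing minor, which is the largest possible length.
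\end{abstract}

\section{Introduction and Definitions}

Let $\|x\|_0$ denote the weight of a vector $x$, that is, the number of its nonzero coordinates. In the doubly sparse compressed sensing (CS) problem one has to find $x\in\mathbb R^n$ from
\[
\hat s=Hx+e,\qquad \|x\|_0\le t,\quad \|e\|_0\le l,
\]
where $H$ is a real $r\times n$ matrix and $n\ge 2t\ge2$. This is always possible iff $\|Hz\|_0\ge 2l+1$ for all $z$ with $0<\|z\|_0\le 2t$, and then $H$ is called a $(t,l)$-CS matrix. Kabatiansky, Vl\u{a}du\c{t} and Tavernier \cite{KVT} proved that such a matrix has $r\ge 2(t+l)$ rows. They obtained \emph{optimal} matrices, those with $r=2(t+l)$, by concatenating two Reed--Solomon codes.

Their construction works for every $n$ because $\mathbb R$ offers infinitely many evaluation points. We ask how much of this supply is needed: \emph{how few distinct entries can an optimal $(t,l)$-CS matrix have?}

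\begin{definition}
A matrix is called $k$-regular if all its $k\times k$ minors are nonzero. We write $A_k(r,n)$ for the least number of distinct entries in a real $k$-regular $r\times n$ matrix.
\end{definition}

If $r=2(t+l)$, then $\|Hz\|_0\le 2l$ means that $Hz$ has at least $2t$ zeros. This gives

\begin{proposition}
A matrix with $2(t+l)$ rows is a $(t,l)$-CS matrix iff it is $2t$-regular.
\end{proposition}

So we have to find $A_k(r,n)$ for $k=2t$ and $r=k+2l$. We allow odd values as well. Transposition preserves $k$-regularity, so we assume throughout that $2\le k\le r\le n$.

Our main result is that the answer is governed by what happens in pairs of rows. For fixed $k$ and $r$, and more generally for $r=O(k)$ and $k=o(n^{1/3})$, we prove that
\begin{equation}\label{sharp}
A_k(r,n)=(1+o(1))\sqrt{n/(k-1)}.
\end{equation}
In the three ranges listed in the abstract, $A_k(r,n)$ has the order of
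\begin{equation}\label{order}
F=\sqrt{n/k}+\min(r,n/k).
\end{equation}

For $l=0$ we are dealing with MDS, or full spark, matrices. Here Karingula and Lovett \cite[Claim 1.4]{KL} observed that $A_k(k,n)\ge\sqrt{n/k}$. The general constructions known to us use intervals of integers, of size $O((n/k)^2)$ \cite{FNS}, $O(n^{1-1/k})$ \cite{KS}, or $(cn/k)^c$ with an unspecified constant $c$ \cite{KL}. By (\ref{order}), the bound of \cite{KL} has the right order for $k\le n^{1/3}$. The least alphabet then \emph{grows} like $k$ until $k=\sqrt n$, and afterwards decreases like $n/k$.

\section{Explicit Optimal Matrices over Small Alphabets}

A \emph{pattern} is a matrix whose entries are indeterminates, called \emph{letters}, which may repeat. Ranks and kernels of patterns are taken over the field $\mathbb K$ of rational functions in the letters with rational coefficients. Substituting algebraically independent numbers embeds $\mathbb K$ in $\mathbb R$. Hence a $k$-regular $r\times n$ pattern with $a$ letters shows that $A_k(r,n)\le a$. A minor of a pattern is a polynomial with integer coefficients. It is therefore nonzero as soon as it takes a nonzero value in some field, of any characteristic.

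Let $q$ be a prime power and take letters $X_y$, $y\in\mathbb F_q$. Let $M_q$ be the pattern with rows indexed by $i\in\mathbb F_q$, with the columns
\[
(X_{\lambda i+\mu})_{i\in\mathbb F_q},\qquad \lambda\in\mathbb F_q^*,\ \mu\in\mathbb F_q,
\]
and with one more column whose entries all equal $X_0$.

\begin{theorem}\label{th:explicit}
All minors of all orders of the $q\times(q^2-q+1)$ pattern $M_q$ are nonzero. Hence any $2(t+l)$ of its rows give an optimal $(t,l)$-CS matrix with $q$ distinct entries.
\end{theorem}

\noindent\textit{Proof.}
Choose $c\in\mathbb F_{q^2}\setminus\mathbb F_q$ and substitute $X_y=1/(y-c)$. Column $(\lambda,\mu)$ becomes a nonzero multiple of the function $i\mapsto 1/(i-z)$, where $z=(c-\mu)/\lambda$. Since $1$ and $c$ are independent over $\mathbb F_q$, these poles are distinct and lie outside $\mathbb F_q$. The last column becomes a nonzero constant. A nontrivial combination of $s$ columns is therefore a nonzero rational function with numerator of degree at most $s-1$, and it cannot vanish in $s$ rows.
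\hfill$\square$\smallskip

The real values can be explicit too. Let $q=p$ be an odd prime, let $d>0$ be a quadratic nonresidue modulo $p$, and put
\begin{equation}\label{values}
X_y=1/(y-\sqrt d),\qquad y=0,1,\dots,p-1.
\end{equation}
These numbers lie in the ring $R$ of all $\alpha+\beta\sqrt d$ with $\alpha,\beta$ rational with denominators prime to $p$. Reduction to $R/pR=\mathbb F_{p^2}$ gives the substitution used in the proof, so no minor vanishes.

We turn to the converse. Let $\delta(r,a)$ be the least proportion of pairs of positions carrying equal letters in a word of length $r$ over $a$ letters. By convexity it is attained by the \emph{balanced} words, in which each letter occurs $\lfloor r/a\rfloor$ or $\lceil r/a\rceil$ times. With $v=\lfloor r/a\rfloor$ we have
\begin{equation}\label{delta}
\binom r2\delta(r,a)=vr-a\binom{v+1}2,\qquad
\frac{r-a}{a(r-1)}\le\delta(r,a)\le\frac1a .
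\end{equation}
The lower estimate is convexity again, and the upper one is the average over all words. For $r\le a$ we have $\delta=0$, and we put $1/0=\infty$.

\begin{theorem}\label{th:bound}
If a $k$-regular $r\times n$ matrix has at most $a$ distinct entries, then
\[
n\le B(k,r,a):=(k-1)\min\bigl(a^2-a+1,\ 1/\delta(r,a)\bigr).
\]
\end{theorem}

\noindent\textit{Proof.}
No two rows can be dependent on $k$ columns. Sort the columns by their first two entries, with one class for each ordered pair of different values and one class for all pairs of equal values. The two rows are dependent on each class, so $n\le(k-1)(a^2-a+1)$. Next, any two rows agree in at most $k-1$ columns, while each column contains at least $\delta\binom r2$ pairs of equal entries. Hence $n\delta\le k-1$.
\hfill$\square$\smallskip

Taking $k=2$ shows that the length in Theorem~\ref{th:explicit} is the largest possible.

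Let $a_0=a_0(k,r,n)$ be the least $a$ with $n\le B(k,r,a)$, so that $A_k(r,n)\ge a_0$. Clearly $a_0\ge\sqrt{n/(k-1)}$. If $a_0\le r/2$, then $\delta\ge 1/(2a_0)$ and $a_0\ge n/(2k)$. Conversely, (\ref{delta}) shows that every $a\ge3F$ satisfies $n\le B(k,r,a)$. Thus
\begin{equation}\label{a0}
F/3\le a_0\le\lceil 3F\rceil .
\end{equation}
We shall also use that $B(k,r,a)/a$ is nondecreasing in $a$. Indeed, $(a^2-a+1)/a$ is nondecreasing. Also, $a\bigl(vr-a\binom{v+1}2\bigr)$ is a continuous function of real $a$, with derivative $v(r-(v+1)a)\le0$ between its break points.

\section{Smallest Alphabets for Fixed Sparsity}

To gain the factor $k-1$ of Theorem~\ref{th:bound} we need to know what makes a pattern singular. To \emph{split} a letter $y$ is to replace it by a new letter $y'$ in some of its cells. Splitting never decreases the rank of a submatrix, since we can put $y'=y$. Parts (a) and (b) below use a first-order argument that is classical for linear spaces of matrices of bounded rank, see \cite{Fl}.

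\begin{lemma}\label{lem}
Let $M$ be a pattern, and let $u,w$ be vectors over $\mathbb K$ with $u^TM=0$ and $Mw=0$.
\begin{enumerate}
\item[(a)] Every letter occurring in the rectangle $\operatorname{supp}u\times\operatorname{supp}w$ occurs there at least twice.
\item[(b)] Suppose a letter is split, the new letter being put in a set $E$ of cells with $\sum_{(i,j)\in E}u_iw_j\ne0$. Then the rank increases.
\item[(c)] Two rows of $M$ are dependent iff they are equal or both are constant. The same holds for columns.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.}
We identify sets of cells with their $0$--$1$ matrices.

(a) Let $E_y$ be the set of cells containing $y$. Differentiating $Mw=0$ gives $E_yw+M\,\partial w/\partial y=0$, so $u^TE_yw=0$. This sum cannot have exactly one nonzero term.

(b) The new pattern is $M+zE$, where $z=y'-y$ is transcendental over $\mathbb K$. Let $\rho$ be the rank of $M$. Choose invertible $U,W$ over $\mathbb K$ with $UMW=\operatorname{diag}(I_\rho,0)$, such that $u^T$ is row $\rho+1$ of $U$ and $w$ is column $\rho+1$ of $W$. The leading minor of order $\rho+1$ of $U(M+zE)W$ equals $z\,u^TEw$ modulo $z^2$, so it is nonzero.

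(c) A ratio of two letters either equals $1$ or determines both letters.
\hfill$\square$\smallskip

We use the matching theorem of Frankl, R\"odl and Pippenger, see \cite{PS}. It says that a hypergraph of fixed uniformity, with all degrees $(1+o(1))D$ and all codegrees $o(D)$, has a matching covering all but a fraction $o(1)$ of the vertices. Thinning a hypergraph at random before applying this theorem is a standard way to avoid small configurations.

\begin{theorem}\label{th:fixed}
For fixed $2\le k\le r$ and $a\to\infty$ there are $k$-regular patterns with $r$ rows, at most $a$ letters and $(k-1-o(1))a^2$ columns.
\end{theorem}

\noindent\textit{Proof.}
For $r=2$ take all pairs of different letters as columns. Let $r\ge3$. Form a hypergraph on the vertices $(i,i',y,y')$, where $i<i'$ are rows and $y\ne y'$ are letters. Each word of length $r$ with distinct letters defines an edge, consisting of its $\binom r2$ restrictions to two positions. All degrees equal $D_0=(1+o(1))a^{r-2}$, and all codegrees are at most $a^{r-3}$.

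Let $D=\log^2a$. Choose independent random families $W_1,\dots,W_{k-1}$, including each word in each family independently with probability $D/D_0$. With probability tending to one, all degrees in each family are $(1+o(1))D$, by Chernoff's bound. All codegrees are at most $4$, since there are $O(a^4)$ pairs of vertices and each fails with probability $O((D/a)^5)$. Hence each family contains a matching of $(1-o(1))a^2$ words.

In the disjoint union of the families we forbid two configurations:
\begin{enumerate}
\item[(i)] two members that agree in three rows;
\item[(ii)] $s$ members and $s$ rows, $3\le s\le k$, such that every letter of the resulting $s\times s$ block occurs in it at least twice.
\end{enumerate}
The expected number of configurations (i) is $O(a^{2r-3}(D/D_0)^2)=O(aD^2)$. For (ii) and a given $s$ it is
\[
O\bigl(a^{\lfloor s^2/2\rfloor+s(r-s)}(D/D_0)^s\bigr)
=O\bigl(a^{\lfloor s^2/2\rfloor-s(s-2)}D^s\bigr)=O(aD^k).
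\]
Take the words of the $k-1$ matchings as columns. By Markov's inequality we may assume that deleting $o(a^2)$ of them destroys all forbidden configurations.

We claim that now every singular $s\times s$ submatrix with $2\le s\le k$ has two constant rows. For $s=2$ this is Lemma~\ref{lem}(c), as no column repeats a letter. Let $s\ge3$, and let $u,w$ be nonzero left and right kernel vectors. By Lemma~\ref{lem}(a) and the absence of (ii), one of them has a zero coordinate.

If $w$ has one, then some $s-1$ columns are dependent. By induction, any $s-1$ of the $s$ rows include two that are constant on these columns. So at least three rows are constant on them, which gives (i).

If $u$ has one, then some $s-1$ rows are dependent. By induction, on any $s-1$ columns two of these rows are constant. The pair of rows is the same for all choices of columns. This is trivial for $s=3$. For $s\ge4$, two choices share two columns, so different pairs would give (i). Hence the pair is constant on all $s$ columns, and the claim follows.

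Finally, two rows cannot be constant on $k$ columns, because each vertex is covered at most once by each of the $k-1$ matchings.
\hfill$\square$

\section{Smallest Alphabets for Growing Sparsity}

When $k$ grows we proceed in two stages. A random pattern has no short dependencies. Long dependencies are then removed by splitting a small fraction of the letters.

\begin{theorem}\label{th:growing}
For every $\varepsilon>0$ there is $C$ such that the following holds. If $2\le k\le r\le n\le B(k,r,a)$ and $C\log r\le k\le a/C$, then $A_k(r,n)\le(1+\varepsilon)a$.
\end{theorem}

\noindent\textit{Proof.}
Otherwise there is a sequence of counterexamples with $k/\log r\to\infty$ and $a/k\to\infty$. So it suffices to fix $0<\varepsilon\le1/10$ and prove that $A_k(r,n)\le(1+5\varepsilon)a$ far enough along any such sequence. Asymptotic notation refers to this sequence, with constants depending on $\varepsilon$, and ``whp'' means with probability tending to one. Note that $k\to\infty$.

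Put $b=\lceil(1+\varepsilon)^2a\rceil$, $N=\lfloor(1+\varepsilon)n\rfloor$ and $\delta=\delta(r,b)$. Since $B(k,r,a)/a$ is nondecreasing, $B(k,r,b)\ge(1+\varepsilon)N$. Also $r/b-1\le(r-1)\delta\le N\delta$ by (\ref{delta}). Therefore
\begin{equation}\label{par}
\frac Nk\le\frac{\min(b^2,1/\delta)}{1+\varepsilon},\qquad
\frac rb\le1+\frac k{1+\varepsilon},\qquad r\le N\le b^3 .
\end{equation}

Let $M$ be the $r\times N$ pattern whose columns are independent, uniformly random balanced words over $b$ letters. Two given cells of a column are equal with probability $\delta$. Suppose at most $k$ cells of a column have been revealed. Then a further cell takes any given letter with conditional probability at most $\beta$, where $\beta=1/(b-k)$ if $r\le b$ and $\beta=\lceil r/b\rceil/(r-k)$ if $r>b$. For the second case, condition also on the multiplicities of the letters. Since $k=o(b)$,
\begin{equation}\label{beta}
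\beta\le3/b,\qquad r\beta\le(1+o(1))\,k/(1+\varepsilon).
\end{equation}
By symmetry, each letter not yet seen in the column has conditional probability at least $(1-k\beta)/b=(1-o(1))/b$.

Say that a pattern has property $P(s)$ if all its $s\times k$ and $k\times s$ submatrices have rank $s$. This property survives splitting and the deletion of columns. Our aim is $P(k)$.

\smallskip\noindent\emph{Step 1: two rows or two columns.}
We exclude the cases of Lemma~\ref{lem}(c). The number of columns in which two given rows agree is binomial with mean $N\delta\le k/(1+\varepsilon)$. By Chernoff's bound, some two rows agree in $k$ columns with probability at most $r^2\exp(-\Omega(k))=o(1)$.

Call a column \emph{crowded} if it has different letters in some two rows, and at least $k-1$ other columns agree with it in both rows. For given rows, the number of such other columns is binomial with mean at most $N/(b(b-1))\le(1+o(1))k/(1+\varepsilon)$. So a column is crowded with probability $o(1)$, and whp at least $n$ columns are not crowded. Let $M'$ consist of $n$ of them. Whp no two rows of $M'$ are dependent on $k$ columns.

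No column is constant on $k$ rows, because $\lceil r/b\rceil<k$. Put $g=\lfloor\varepsilon k/4\rfloor$. Counting $g$-sets of agreements, we see that two given columns agree in at least $k$ rows with probability at most
\[
\binom rg\beta^g\Big/\binom kg\le\Bigl(\frac{r\beta}{k-g}\Bigr)^g .
\]
If $r\le\sqrt b$, this is at most $b^{-g/2}$. If $r>\sqrt b$, it is $\exp(-\Omega(k))$ by (\ref{beta}), and $\log b=o(k)$. In both cases it is $o(N^{-2})$. Thus $M'$ has $P(2)$ whp.

\smallskip\noindent\emph{Step 2: short dependencies.}
Put $s_1=\min(\lfloor k/2\rfloor,\lfloor b^{2/5}\rfloor)$. Suppose a set $S$ of $s$ rows of $M$, $3\le s\le s_1$, is minimally dependent on some $k$ columns. The dependency $u$ has full support on $S$. Choose $s-1$ of these columns, forming a set $J_0$, which are a basis of the column space of this submatrix. For each of the remaining $m=k-s+1>k/2$ columns $j$ there is a kernel vector $w$ supported on $J_0\cup\{j\}$ with $w_j\ne0$. By Lemma~\ref{lem}(a), column $j$ is \emph{closed}: each letter of $S\times\{j\}$ occurs in $S\times J_0$ or occurs twice in $S\times\{j\}$.

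There are at most $N^{2s}\binom Nm\le b^{6s}(6N/k)^m$ choices of $S$, $J_0$ and the other $m$ columns. Fix one, reveal $S\times J_0$, and then reveal the other columns on $S$, cell by cell. In a closed column, at least $\lceil s/2\rceil$ cells repeat a letter of $S\times J_0$ or of an earlier cell of that column. There are at most $s^2$ such letters. So the conditional probability that a column is closed is at most
\begin{equation}\label{closed}
2^s(3s^2/b)^{\lceil s/2\rceil}\le b^{-s/12}.
\end{equation}
For $s\ge60$ the union bound gives $b^{6s}(6b^{2-s/12})^m\le b^{6s-sk/42}$, and the sum over these $s$ is $o(1)$.

For $3\le s<60$ we need a finer estimate. A closed column either takes all its $s$ letters from $S\times J_0$, or has two equal cells. In the latter case a third cell must also repeat a letter, which has probability $O(1/b)$ given the other $s-1$ cells. So a column is closed with probability $O(b^{-3}+\delta/b)$. By (\ref{par}) the union bound is $b^{360}\,O(1/b)^m=o(1)$.

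For $s$ columns that are minimally dependent on $k$ rows, exchange rows and columns in this argument. At most $k$ cells of any column are revealed, so (\ref{closed}) still holds. The number of choices is at most $b^{6s}(6r/k)^m$, and the case $s\ge60$ is unchanged. For $3\le s<60$ the left side of (\ref{closed}) is $O(b^{-2})$, while $r/k\le b$, so the union bound is again $o(1)$. Thus $M'$ has $P(s_1)$ whp.

\smallskip\noindent\emph{Step 3: the case $s_1=\lfloor k/2\rfloor$.}
Suppose a $k\times k$ submatrix of $M'$ is singular. Its nonzero kernel vectors on both sides have weight greater than $k/2$. By Lemma~\ref{lem}(a), at least $k^2/8$ of its cells repeat the letter of an earlier cell. Since $k\le3b^{2/5}$, the probability that $M$ has such a submatrix is at most
\[
b^{6k}\,2^{k^2}(3k^2/b)^{k^2/8}=b^{6k-\Omega(k^2)}=o(1).
\]
So in this case $M'$ is $k$-regular whp.

\smallskip\noindent\emph{Step 4: the case $s_1<\lfloor k/2\rfloor$.}
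Now $s_1=\lfloor b^{2/5}\rfloor$. Call a submatrix of size $s_1\times\lceil k/2\rceil$ or $\lceil k/2\rceil\times s_1$ a \emph{box}. It has $Z=s_1\lceil k/2\rceil\ge s_1^2$ cells. Put
\[
(L,h)=\begin{cases}
(\lfloor b^{3/4}\rfloor,\ 1)&\text{if }k\le b^{7/10},\\
(\lfloor\varepsilon b/3\rfloor,\ \lfloor b^{1/20}\rfloor)&\text{if }k>b^{7/10}.
\end{cases}
\]
In both cases $k=o(L)$, and
\begin{equation}\label{Lh}
k\log b=o\bigl(L\log(h+1)\bigr),\qquad (k+L)\log b+(h-1)b=o(Z).
\end{equation}
Fix disjoint sets $Y_1,Y_2$ of $\lfloor\varepsilon b\rfloor$ letters each. We claim that whp
\begin{itemize}
\item[$(*)$] for $i=1,2$, every box of $M$ contains at least $L$ letters of $Y_i$ at least $h$ times each.
\end{itemize}
If this fails, there are a box and a set $Y'\subset Y_i$ with $|Y'|<L$ such that the letters of $Y_i\setminus Y'$ occupy at most $(h-1)b=o(Z)$ cells of the box. We have $|Y_i\setminus Y'|\ge\varepsilon b/2$. So each cell, given the earlier ones, takes a letter from this set with probability at least $\varepsilon/3$. By Chernoff's bound the event has probability $\exp(-\Omega(Z))$. There are $O(b^{3k+L})$ choices of the box, $i$ and $Y'$, so $(*)$ follows from (\ref{Lh}).

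Fix $M'$ with $P(s_1)$ and $(*)$. We split letters in two rounds. In round $i$, each occurrence of each letter $y\in Y_i$ is replaced by a new letter $y'$, independently with probability $1/2$. Put $p=\lfloor k/2\rfloor$ in the first round and $p=k$ in the second. We show that each round establishes $P(p)$ whp, and we start the second round from a successful outcome of the first.

Fix a $p\times k$ submatrix. The $k\times p$ case is symmetric. Suppose it has rank less than $p$ after some of the letters of $Y_i$ have been split. Then it has a left kernel vector $u$ of weight greater than $s_1$, by $P(s_1)$. It also has a right kernel vector $w$ of weight greater than $k/2$. In the first round this holds because the right kernel has dimension greater than $k/2$, and in the second by $P(\lfloor k/2\rfloor)$. Hence $\operatorname{supp}u\times\operatorname{supp}w$ contains a box.

Reveal the splittings one letter at a time, stopping after $L$ steps or when the rank reaches $p$. At each step choose $u,w$ as above. By $(*)$ there is a letter of $Y_i$, not yet split, which occurs at least $h$ times in $\operatorname{supp}u\times\operatorname{supp}w$. Split this letter. By the Littlewood--Offord--Erd\H{o}s inequality \cite{Er}, a uniformly random subsum of real numbers, at least $h$ of them nonzero, vanishes with probability at most
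\[
2^{-h}\binom h{\lfloor h/2\rfloor}\le(h+1)^{-1/2}.
\]
It applies to the products $u_iw_j$ because $\mathbb K$ embeds in $\mathbb R$. By Lemma~\ref{lem}(b), the step fails to increase the rank with conditional probability at most $(h+1)^{-1/2}$.

If the rank is still less than $p$ at the end of the round, then all $L$ steps were made and at least $L-k$ of them failed. There are at most $2b^{6k}$ submatrices. So the round fails with probability at most
\[
2b^{6k}L^k(h+1)^{-(L-k)/2},
\]
which is $o(1)$ by (\ref{Lh}). After both rounds we have a $k$-regular pattern with at most $(1+2\varepsilon)b\le(1+5\varepsilon)a$ letters.
\hfill$\square$\smallskip

It remains to treat $k>\sqrt n$. We use the union bound over minors, as in \cite{FNS,KL}, with binary polynomials in place of integers. Singular matrices are counted by their row lattices, in the spirit of Katznelson \cite{Ka}.

\begin{theorem}\label{th:dense}
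If $240\,rn/k^2\le2^k$, then $A_k(r,n)\le240\,rn/k^2$.
\end{theorem}

\noindent\textit{Proof.}
Choose $m$ with $120\,rn/k^2\le2^m<240\,rn/k^2$, so that $m\le k$. Consider a $k\times k$ matrix whose entries are independent uniform polynomials of degree less than $m$ over $\mathbb F_2$. If it is singular, its rows generate a submodule $\Lambda\subset\mathbb F_2[z]^k$ of rank $\rho<k$.

Such a module has a reduced basis $v_1,\dots,v_\rho$, with degrees $d_1\le\dots\le d_\rho$. This means that $\deg\sum f_iv_i=\max(\deg f_i+d_i)$ for all polynomials $f_i$ \cite[Sect.~6.3]{Kai}. Since $\Lambda$ is generated by vectors of degree less than $m$, all $d_i<m$. With $D=\sum d_i$, the module contains exactly $2^{\rho m-D}$ vectors of degree less than $m$.

Each such $\Lambda$ has at least $2^{\rho^2-\rho}$ bases $v_i'=\sum_jf_{ij}v_j$ with $\deg v_i'\le d_i$. To see this, take $f_{ij}=0$ for $d_i<d_j$, and any $f_{ij}$ of degree at most $1$ for $d_i>d_j$. On each group of $g$ equal degrees take any of the at least $2^{g^2-g}$ invertible binary matrices. Hence at most $2^{k(D+\rho)-\rho^2+\rho}$ modules have a given degree sequence. The probability that all $k$ rows lie in one of them is at most
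\[
2^{k(D+\rho)-\rho^2+\rho}\,2^{k(\rho m-D-km)}=2^{\rho-(k-\rho)(km-\rho)}\le2^{2k-km}.
\]
There are $\binom{k-1+m}m\le2^{2k}$ degree sequences, so the matrix is singular with probability at most $(16/2^m)^k$.

By the choice of $m$ we have $\binom rk\binom nk(16/2^m)^k<1$. So some $r\times n$ matrix of such polynomials is $k$-regular. Replacing each polynomial by its own letter gives a $k$-regular pattern.
\hfill$\square$\smallskip

\begin{corollary}\label{cor}
Let $K$ be fixed and let $C_0$ be a sufficiently large absolute constant.
\begin{enumerate}
\item[(a)] We have $A_k(r,n)=\Theta(F)$, with constants depending only on $K$, in each of the ranges
\[
k\le K;\qquad C_0\log r\le k\le\sqrt n;\qquad r\le Kk.
\]
\item[(b)] If $r\le Kk$ and $k=o(n^{1/3})$, then (\ref{sharp}) holds.
\item[(c)] If $\log r=o(k)$, $k=o(r)$ and $k=o(\sqrt n)$, then $A_k(r,n)=(1+o(1))\,a_0$.
\end{enumerate}
\end{corollary}

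\noindent\textit{Proof.}
All lower bounds follow from Theorem~\ref{th:bound} and (\ref{a0}).

(a) Theorem~\ref{th:explicit} and Bertrand's postulate always give $A_k(r,n)=O(r+\sqrt n)=O(kF)$. This covers the first range. In the second range $F\ge k$, and we apply Theorem~\ref{th:growing} with $\varepsilon=1$ and $a=\lceil(C_0+3)F\rceil$. In the third range we may therefore assume that $k$ is large and $k>\sqrt n$. Then Theorem~\ref{th:dense} gives $A_k(r,n)\le240Kn/k\le240KF$.

(b) Let $a=\lceil\sqrt{n/(k-1)}\rceil+1$. Then $a/k\to\infty$, so eventually $a\ge r$ and $n\le B(k,r,a)$. Passing to subsequences, either $k$ and $r$ are fixed and Theorem~\ref{th:fixed} applies, or $k\to\infty$ and Theorem~\ref{th:growing} applies.

(c) Here $a_0/k\to\infty$ by (\ref{a0}), and Theorem~\ref{th:growing} applies with $a=a_0$.
\hfill$\square$

\section{Recovery Algorithm for the Explicit Matrices}

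Let $H$ consist of $r=2(t+l)$ rows of $M_p$ with the values (\ref{values}). Integer signals can be recovered digit by digit, as in Dixon's $p$-adic lifting \cite{Di}. See also \cite{Ry} for recovery with the matrices of \cite{KS}. Assume that $x\in\mathbb Z^n$, that $|x_j|<p^m/2$ for all $j$, and that $\hat s$ is given exactly as a vector over $\mathbb Q(\sqrt d)$.

Coordinates of $\hat s$ outside $R$ are certainly corrupted, and we replace them by zeros. Then we reduce modulo $p$. The reduction $\bar H$ is a generalized extended Cauchy matrix. So $(\bar H\,|\,I)$ is a parity-check matrix of an extended generalized Reed--Solomon code of distance $r+1$ over $\mathbb F_{p^2}$ \cite{RS}. Since $(x,e)$ has weight at most $r/2$, syndrome decoding returns $x$ modulo $p$.

Let $x_0$ be its representative with entries in $(-p/2,p/2)$. Then $(\hat s-Hx_0)/p$ is a measurement of $(x-x_0)/p$ with error $e/p$, and neither support has grown. Thus $m$ calls of a Reed--Solomon decoder find $x$. We claim no fast algorithm for arbitrary real signals, and no stability under small dense noise.

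\section{Discussion -- concatenation and related constructions}

Concatenation can be much more expensive than necessary. Let $t=1$ and let $H=G^T\tilde H$ be optimal, with $\tilde H$ having two rows, as in \cite{KVT}. Then $H_{ij}=\langle g_i,h_j\rangle$ for $n$ distinct points $h_j$ of the plane and $r$ pairwise nonparallel vectors $g_i$. If $H$ has $a$ distinct entries $y$, the $ra$ lines $\langle g_i,\cdot\rangle=y$ have $rn$ incidences with these points. The Szemer\'edi--Trotter theorem \cite{ST} gives $rn=O((ran)^{2/3}+ra+n)$. Together with Theorem~\ref{th:bound} for bounded $r$, this yields $a=\Omega(\sqrt{rn})$. So for $l$ of order $\sqrt n$ every such concatenation needs $\Omega(n^{3/4})$ distinct entries, while Theorem~\ref{th:explicit} uses $O(\sqrt n)$.

Our alphabets can be taken to consist of integers, since finitely many nonzero polynomials do not vanish at a suitable integer point. In general they cannot be intervals. For fixed $k$, Konyagin and Sudakov \cite{KS} showed that a $k$-regular integer matrix with $n$ columns has an entry of absolute value $\Omega(n^{1-1/k})$.

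The number of distinct entries has also been studied in cryptography, for matrices all of whose minors are nonzero. Junod and Vaudenay \cite{JV} approached it through bi-regular arrays, which impose the conditions on $2\times2$ minors, and \cite{GPR} relates these arrays to designs. We claim no novelty for the case $k=2$ or for the array $M_q$ itself. The content of Theorem~\ref{th:explicit} is that its larger minors do not vanish either. The closest result we know is due to Malikiosis and Oussa \cite{MO}. They proved that the irreducible representations of the affine group of a prime field have full spark orbits. This covers the minors of order $p-1$ of $M_p$ that avoid the last column.

\section{Conclusion}

We have found the order of the least alphabet of an optimal $(t,l)$-CS matrix for all $t$ and $n$ when $l=O(t)$, and for all $l$ and $n$ when $t$ is bounded. In the ranges of Corollary~\ref{cor}(b,c) we have found its exact asymptotics. The order remains open in two ranges. If $k$ is unbounded but smaller than $C_0\log r$, our bounds differ by a factor $O(k)$. If $k>\sqrt n$ and $r/k$ is unbounded, they differ by a factor $O(r/k)$.

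\begin{thebibliography}{99}

\bibitem{KVT} G. Kabatiansky, S. Vl\u{a}du\c{t}, C. Tavernier, On the doubly sparse compressed sensing problem, arXiv preprint, September 2015.

\bibitem{KL} S. R. Karingula, S. Lovett, Singularity of random integer matrices with large entries, arXiv:2010.12081.

\bibitem{FNS} L. Fukshansky, D. Needell, B. Sudakov, An algebraic perspective on integer sparse recovery, Appl. Math. Comput. 340 (2019), 31--42.

\bibitem{KS} S. Konyagin, B. Sudakov, An extremal problem for integer sparse recovery, arXiv:1904.08661.

\bibitem{Fl} H. Flanders, On spaces of linear transformations with bounded rank, J. London Math. Soc. 37 (1962), 10--16.

\bibitem{PS} N. Pippenger, J. Spencer, Asymptotic behavior of the chromatic index for hypergraphs, J. Combin. Theory Ser. A 51 (1989), 24--42.

\bibitem{Er} P. Erd\H{o}s, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945), 898--902.

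\bibitem{Ka} Y. R. Katznelson, Singular matrices and a uniform bound for congruence groups of $SL_n(\mathbb Z)$, Duke Math. J. 69 (1993), 121--136.

\bibitem{Kai} T. Kailath, Linear Systems, Prentice-Hall, 1980.

\bibitem{Di} J. D. Dixon, Exact solution of linear equations using $p$-adic expansions, Numer. Math. 40 (1982), 137--141.

\bibitem{Ry} K. S. Ryutin, The algorithm for the recovery of an integer vector via linear measurements, arXiv:1905.02687.

\bibitem{RS} R. M. Roth, G. Seroussi, On generator matrices of MDS codes, IEEE Trans. Inform. Theory 31 (1985), 826--830.

\bibitem{ST} E. Szemer\'edi, W. T. Trotter, Extremal problems in discrete geometry, Combinatorica 3 (1983), 381--392.

\bibitem{JV} P. Junod, S. Vaudenay, Perfect diffusion primitives for block ciphers: building efficient MDS matrices, Selected Areas in Cryptography 2004, LNCS 3357, 84--99.

\bibitem{GPR} K. C. Gupta, S. K. Pandey, I. G. Ray, Applications of design theory for the constructions of MDS matrices for lightweight cryptography, J. Math. Cryptol. 11 (2017), 85--116.

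\bibitem{MO} R. D. Malikiosis, V. Oussa, Full spark frames in the orbit of a representation, arXiv:1909.06223.

\end{thebibliography}

\end{document}
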